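# Generic Square-Root Convergence for Regularized Constrained Stackelberg Problems

Claude

*Autonomous unpublished manuscript*

We study the ε-regularization of pessimistic two-level problems in which the leader's constraints must hold for every optimal reply of the follower. Aboussoror and Loridan proved that the regularized values converge, under two qualification conditions and without a rate. We consider compact finite-dimensional problems with definable (for instance, semialgebraic) data, continuous for the follower and $C^1$ for the leader. After a generic perturbation, the regularized values, and the regularized solutions whenever they exist, converge at the rate $O(\sqrt\varepsilon)$. The perturbation tilts the leader's objective, shifts his constraints, and adds to the follower's data a polynomial of degree $n+1$, where $n$ is the number of leader variables. No convexity is required, and perturbed constraints need no qualification. Unperturbed follower constraints must define a continuous multifunction. When the limit reply is interior and the follower's objective is $C^2$ near it, we compute the coefficient of $\sqrt\varepsilon$ and show that it is positive. For $n\ge2$, the degree $n+1$ cannot be replaced by $n$.

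## 1. INTRODUCTION

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact. A leader announces $x\in X$, and a follower answers with a point of the solution set $M_2(x)$ of

$$P(x):\qquad \inf\{f_2(x,y):\ y\in Y,\ g_2(x,y)\le0\}.$$

A leader who cannot predict which point will be chosen faces the problem

$$(S):\qquad \inf_{x\in K}\ \sup_{y\in M_2(x)}f_1(x,y),\qquad K=\{x\in X:\ g_1(x,y)\le0\ \text{ for all }y\in M_2(x)\}.$$

Its value $v_1$ need not be attained. Aboussoror and Loridan [1], extending work of Loridan and Morgan [15], replace $M_2(x)$ by the set of ε-solutions, or of strict ε-solutions, of $P(x)$. They give existence results for the regularized problems and prove that their values tend to $v_1$ [1, Corollary 2.3.2, Propositions 3.1 and 3.2]. Their hypotheses include lower semicontinuity of the follower's feasible set, $(F_4)$, and a Slater-type condition $(L_2)$ on the implicitly defined set $K$. They give no estimate of the error.

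Further existence and convergence results, for this and related regularizations, are in [4, 14, 19]. The error estimates known to us rely on special structure. Bergounioux and Haddou [2] use Hoffman-type assumptions for a different regularization. Gan, Han, Wu and Xu [9] obtain a linear bound for bimatrix games with a positive inducibility gap. Among generic results, von Stengel and Zamir [18] show that the optimistic and pessimistic values of a generic bimatrix game agree. The papers [11, 12] describe generic smooth optimistic problems with one leader variable. In the worst case, the marginal functions of polynomial two-level problems can be essentially arbitrary semialgebraic functions [3].

Our purpose is to determine the error for a typical nonconvex problem with coupling constraints, in any dimension. We take definable data, continuous for the follower and $C^1$ for the leader. We add a linear form to $f_1$, constants to the components of $g_1$, and one polynomial in $y$ of degree at most $d$ to both $f_2$ and $g_2$, where $d\ge n+1$. For a generic perturbation under which $(S)$ is feasible, we prove the following, without assuming $(F_4)$ or $(L_2)$.

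* The regularized problems are feasible for small ε, and their values equal $v_1+O(\sqrt\varepsilon)$ (Theorem 3.1).
* All their solutions lie within $O(\sqrt\varepsilon)$ of a single point, and one of the regularized problems is always solvable for small ε (Theorem 3.2).
* If the limit reply is interior and $f_2$ is $C^2$ near it, the values equal $v_1+c\sqrt\varepsilon+o(\sqrt\varepsilon)$ with an explicit $c>0$ (Theorem 4.1).

The exponent $1/2$ depends neither on the dimensions nor on the degrees of the data. The constants do depend on the problem. The bound can fail on an open set of perturbations if $d=n\ge2$, or if $f_1$ is only Lipschitz (Examples 4.1 and 4.2). Our results do not cover the general topological spaces of [1], nor exceptional values of the perturbation.

Several ingredients come from earlier work.

* The closed relaxation of the follower's optimality condition is that of generalized semi-infinite programming [10].
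* The dimension count in Proposition 2.3.2 adapts generic strict complementarity, as developed by Drusvyatskiy, Ioffe and Lewis [7].
* Perturbing the follower's objective against the leader goes back to Molodtsov [17]; see also [16].
* Balancing the size $\beta$ of such a perturbation against an error $\varepsilon/\beta$ is familiar in principal–agent theory [8, 13].

With coupling constraints, controlling the leader's objective on the ε-solutions is not enough. We bound the diameter of the whole set of ε-solutions at a well-chosen strategy. The main step is Proposition 2.2.2.

Section 2 introduces the perturbed problems and studies the two levels in turn. Section 3 proves the rates, and Section 4 shows that they are sharp.

## 2. THE PERTURBED PROBLEMS AND THEIR REGULARIZATIONS

### 2.1. *Notations and Definitions*

Let $n,m,k\ge1$ and $g_1=(g_{1,1},\dots,g_{1,k})$. We allow an additional follower constraint $y\in\Gamma(x)\subset Y$, which is never perturbed. The problem of Section 1 has $\Gamma\equiv Y$.

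Fix an integer $d\ge n+1$. Let $\mathcal P$ be the Euclidean space of polynomials in $y$ of degree at most $d$. The parameters are

$$\omega=(\phi,b,t)\in\Omega=\mathcal P\times\mathbb R^{n+m}\times\mathbb R^k,\qquad b=(b^x,b^y).$$

Writing $p=(x,y)$, we put

$$J_b(p)=f_1(p)+b\cdot p,\qquad F_\phi(p)=f_2(p)+\phi(y),\qquad G_\phi(p)=g_2(p)+\phi(y).$$

Let $X_\phi$ be the set of $x\in X$ for which $Y_\phi(x)=\{y\in\Gamma(x):G_\phi(x,y)\le0\}$ is nonempty. For $x\in X_\phi$, let $v_2(x)$ be the infimum of $F_\phi(x,\cdot)$ on $Y_\phi(x)$, and let $M_2(x)$ be the set of minimizers. For $\varepsilon>0$ define

$$\begin{aligned}
M_2(x,\varepsilon)&=\{z\in\Gamma(x):\ G_\phi(x,z)\le0,\ F_\phi(x,z)\le v_2(x)+\varepsilon\},\\
\tilde M_2(x,\varepsilon)&=\{z\in\Gamma(x):\ G_\phi(x,z)\le0,\ F_\phi(x,z)< v_2(x)+\varepsilon\},\\
\hat M_2(x,\varepsilon)&=\{z\in\Gamma(x):\ G_\phi(x,z)<\varepsilon,\ F_\phi(x,z)< v_2(x)+\varepsilon\},\\
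\bar M_2(x,\varepsilon)&=\{z\in\Gamma(x):\ G_\phi(x,z)\le\varepsilon,\ F_\phi(x,z)\le v_2(x)+\varepsilon\}.
\end{aligned}$$

The first two are the regularizations of [1]. The last two also relax the constraint, in the manner of [14].

**DEFINITION 2.1.1.** The leader's problem associated with a multifunction $M$ on $X_\phi$ is

$$\inf\Big\{\sup_{z\in M(x)}J_b(x,z):\ x\in X_\phi,\ \ g_1(x,z)\le t\ \text{ for all }z\in M(x)\Big\}.$$

For $M=M_2$ it is denoted by $(S)$, with value $v_1$. The four multifunctions above give the *regularized problems* $(S_\varepsilon)$, $(\tilde S_\varepsilon)$, $(\hat S_\varepsilon)$, $(\bar S_\varepsilon)$, with values $v_1(\varepsilon)$, $\tilde v_1(\varepsilon)$, $\hat v_1(\varepsilon)$, $\bar v_1(\varepsilon)$. An infeasible problem has value $+\infty$.

We usually omit the dependence on $\omega$, and write $v_1^\bullet(\varepsilon)$ for any of the four regularized values. Enlarging $M$ cannot decrease the value, so

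$$v_1\le\tilde v_1(\varepsilon)\le v_1^\bullet(\varepsilon)\le\bar v_1(\varepsilon).\tag{1}$$

The word *definable* refers to a fixed o-minimal expansion of the real field. The reader may take it to mean semialgebraic, or globally subanalytic. We use the following standard facts [5, 6].

**(O1)** Sets and functions described by first-order formulas in definable data are definable. This includes infima, derivatives and tangent cones.

**(O2)** A definable set is a finite disjoint union of cells, which are definable $C^2$ submanifolds. The cells can be chosen so that a given definable function is $C^2$ on each. If a subset of $\mathbb R^s\times\mathbb R^m$ has finite fibers over $\mathbb R^s$, its cells are graphs of $C^2$ maps over cells of $\mathbb R^s$.

**(O3)** Dimension does not increase under closure or under definable maps. If all fibers of a definable map have dimension at most $e$, the dimension of its domain exceeds that of its image by at most $e$. A definable subset of $\mathbb R^s$ has dimension less than $s$ if and only if it has empty interior, or equivalently measure zero. The boundary of a definable set is such a subset.

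**(O4)** A definable function on $(0,\varepsilon_0)$ has a limit at $0$, possibly infinite. The members of a definable family of functions on intervals are piecewise monotone and $C^1$, with a uniformly bounded number of pieces.

**DEFINITION 2.1.2.** A property holds for *generic* $\omega$ if it holds outside a definable set of dimension less than $\dim\Omega$. In particular, it then holds on an open dense set of full measure.

### 2.2. *The Lower Level: Assumptions and Properties*

From now on the follower's data satisfy:

**(A1)** $X$ and $Y$ are nonempty, compact and definable. The multifunction $\Gamma:X\rightrightarrows Y$ is lower semicontinuous, with nonempty values and a closed definable graph.

**(A2)** $f_2$ and $g_2$ are continuous and definable on $X\times Y$. We also allow $g_2\equiv-\infty$, meaning that this constraint is absent.

*Remark 2.2.1.* Since $g_2$ may be nonsmooth, several constraints can be combined by taking their maximum. A continuous definable constraint that satisfies $(F_4)$ of [1], and is feasible for every $x$, can instead be placed in $\Gamma$. With $g_2\equiv-\infty$, only the follower's objective is then perturbed at the lower level.

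For $a=(\phi,x,y)$ and $z\in\Gamma(x)$, put

$$\Delta_a(z)=\max\{F_\phi(x,z)-F_\phi(x,y),\ G_\phi(x,z)\}.$$

The *relaxed reaction graph* is

$$\mathcal R=\{a=(\phi,x,y):\ x\in X,\ y\in Y_\phi(x),\ \Delta_a\ge0\text{ on }\Gamma(x)\}.$$

Its fiber over $(\phi,x)$ is denoted by $\mathcal R(\phi,x)$. For $a\in\mathcal R$ we have $\Delta_a(y)=0$. For $\sigma\in\mathbb R$ we also set

$$h_{x,\sigma}(z)=\max\{f_2(x,z)-\sigma,\ g_2(x,z)\},$$

so that $\Delta_a=h_{x,\sigma}+\phi$ when $\sigma=F_\phi(x,y)$.

**LEMMA 2.2.1.**

(i) *$\mathcal R$ is closed and definable, and $M_2(x)\subset\mathcal R(\phi,x)$.*

(ii) *If $h_{x,\sigma}+\phi\ge0$ on $\Gamma(x)$, its zeros in $\Gamma(x)$ belong to $\mathcal R(\phi,x)$. Every nonempty fiber $\mathcal R(\phi,x)$ is the zero set of such a nonnegative function.*

(iii) *Let $a'=(\phi',x,y)\in\mathcal R$, and let $q\in\mathcal P$ vanish at $y$. Put $\phi=\phi'+q$ and $a=(\phi,x,y)$. Then $x\in X_\phi$ and $\Delta_a=\Delta_{a'}+q$. Moreover, $\Delta_a\le\varepsilon$ on the set $\bar M_2(x,\varepsilon)$ associated with $\phi$.*

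*Proof.* (i) Definability follows from (O1). Let $a_i=(\phi_i,x_i,y_i)\in\mathcal R$ tend to $a=(\phi,x,y)$. Then $y\in Y_\phi(x)$. Any $z\in\Gamma(x)$ is a limit of points $z_i\in\Gamma(x_i)$, so $\Delta_a(z)=\lim\Delta_{a_i}(z_i)\ge0$. Thus $\mathcal R$ is closed. If $y\in M_2(x)$, each $z\in\Gamma(x)$ satisfies $G_\phi(x,z)>0$ or $F_\phi(x,z)\ge F_\phi(x,y)$, which gives the inclusion.

(ii) A zero $y$ satisfies $G_\phi(x,y)\le0$ and $F_\phi(x,y)\le\sigma$. Hence $\Delta_{(\phi,x,y)}\ge h_{x,\sigma}+\phi\ge0$.

For the second assertion, let $y^*$ maximize $F_\phi(x,\cdot)$ on the compact set $\mathcal R(\phi,x)$, and let $\sigma$ be the maximum. Then $h_{x,\sigma}+\phi=\Delta_{(\phi,x,y^*)}$ is nonnegative on $\Gamma(x)$ and nonpositive on $\mathcal R(\phi,x)$.

(iii) Since $q(y)=0$, we have $\Delta_a=\Delta_{a'}+q$ and $G_\phi(x,y)=G_{\phi'}(x,y)\le0$. Thus $x\in X_\phi$ and $v_2(x)\le F_\phi(x,y)$, which gives the last assertion. ∎

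**PROPOSITION 2.2.1.** *There is an open dense definable set $\mathcal P^*\subset\mathcal P$ such that $\mathcal R(\phi,x)$ has at most $d$ points for all $\phi\in\mathcal P^*$ and all $x\in X$.*

*Proof.* Fix $(x,\sigma)$. Let $A_{x,\sigma}$ be the definable set of $\phi$ for which $h_{x,\sigma}+\phi$ is nonnegative on $\Gamma(x)$ and has at least $d+1$ zeros there. Take a cell $S\subset A_{x,\sigma}$, a point $\phi\in S$, and distinct zeros $z_0,\dots,z_d$.

The affine function $\phi'\mapsto h_{x,\sigma}(z_i)+\phi'(z_i)$ attains its minimum over $S$ at $\phi$. Hence every tangent vector $\psi\in T_\phi S$ satisfies $\psi(z_i)=0$ for $i=0,\dots,d$. These conditions are independent, because polynomials of degree at most $d$ interpolate arbitrary values at $d+1$ distinct points. Therefore $\dim A_{x,\sigma}\le\dim\mathcal P-d-1$.

By (O3), the union of these sets over $(x,\sigma)\in X\times\mathbb R$ has dimension at most $\dim\mathcal P+n-d<\dim\mathcal P$. Let $\mathcal P^*$ be the complement of its closure, and apply Lemma 2.2.1(ii). ∎

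For $a\in\mathcal R$, let $T(a)$ be the tangent cone of $\mathcal R$ at $a$, that is, the set of limits of $(a_i-a)/s_i$ with $a_i\in\mathcal R$ and $s_i\to0^+$. Put

$$C(a)=\{v\in\mathbb R^m:\ (0,0,v)\in T(a)\}.$$

This closed cone records the directions in which the reply can move much faster than $(\phi,x)$.

**PROPOSITION 2.2.2.** *Let $a=(\phi,x,y)\in\mathcal R$ with $\phi\in\mathcal P^*$. Let $\ell\in\mathbb R^m$ satisfy $\ell\cdot v>0$ for all $v\in C(a)\setminus\{0\}$. Then, for all sufficiently large $\kappa$,*

$$\ell\cdot(z-y)+\kappa|z-y|^2+\kappa\sqrt{\Delta_a(z)}\ \ge\ \frac{|z-y|}{\kappa}\qquad\text{for all }z\in\Gamma(x).\tag{2}$$

*Proof.* If (2) holds for some $\kappa>0$, it holds for all larger ones. Suppose it fails for each integer $\kappa=i\ge1$, at a point $z_i=y+u_i$. Then $u_i\ne0$, and division by $|u_i|$ gives

$$\ell\cdot\frac{u_i}{|u_i|}+i|u_i|+i\,\frac{\sqrt{\Delta_a(z_i)}}{|u_i|}<\frac1i.$$

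Hence $u_i\to0$ and $\sqrt{\Delta_a(z_i)}=o(|u_i|)$. Along a subsequence, $u_i/|u_i|\to v$ with $\ell\cdot v\le0$.

Since $C(a)$ is a closed cone, we can choose $\eta>0$ so small that $e=\ell-\eta v$ is still positive on $C(a)\setminus\{0\}$. Note that $e\cdot v\le-\eta$. By Lemma 2.2.1(ii) and Proposition 2.2.1, there is $\rho>0$ such that $y$ is the only zero of $\Delta_a$ with $|z-y|\le\rho$. Define

$$q(z)=e\cdot(z-y)+\frac{|e|}{\rho}|z-y|^2,\qquad \tau_i=\sqrt{\Delta_a(z_i)}+|u_i|^2.$$

Then $q\in\mathcal P$, because $d\ge2$. Also $\tau_i=o(|u_i|)$ and $\Delta_a(z_i)=o(\tau_i|u_i|)$.

Let $z_i'=y+u_i'$ minimize $\Delta_a+\tau_iq$ on $\Gamma(x)$, and denote the minimum by $-\mu_i$. Comparison with $z_i$ gives, for large $i$,

$$\Delta_a(z_i')+\tau_iq(z_i')=-\mu_i\le-\tfrac\eta2\tau_i|u_i|.$$

Since $\Delta_a\ge0$, we get $q(z_i')\le-\frac\eta2|u_i|$. The form of $q$ then yields

$$e\cdot u_i'<0,\qquad \frac{\eta|u_i|}{2|e|}\le|u_i'|<\rho,\qquad \Delta_a(z_i')+\mu_i\le\tau_i|e|\rho.\tag{3}$$

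As $\mu_i>0$, it follows that $\Delta_a(z_i')\to0$. By the choice of $\rho$, this forces $u_i'\to0$.

Put $\phi_i=\phi+\tau_iq+\mu_i$ and $\sigma=F_\phi(x,y)$. The function $h_{x,\sigma}+\phi_i=\Delta_a+\tau_iq+\mu_i$ is nonnegative on $\Gamma(x)$ and vanishes at $z_i'$. By Lemma 2.2.1(ii), $(\phi_i,x,z_i')\in\mathcal R$. By (3),

$$|\phi_i-\phi|=O(\tau_i)=o(|u_i'|).$$

Any cluster point $v'$ of $u_i'/|u_i'|$ is therefore a unit vector of $C(a)$. But (3) gives $e\cdot v'\le0$, contrary to the choice of $e$. ∎

### 2.3. *The Upper Level: Assumptions and Properties*

For the leader we assume:

**(A3)** $f_1$ and $g_1$ are definable and of class $C^1$ on an open neighborhood of $X\times Y$.

The following existence result uses the argument of [1, Proposition 3.2]; compare [14]. When $g_2\equiv-\infty$, the problem $(\hat S_\varepsilon)$ coincides with $(\tilde S_\varepsilon)$.

**PROPOSITION 2.3.1.** *For every $\omega$ and every $\varepsilon>0$, the problem $(\hat S_\varepsilon)$ has a solution whenever it is feasible.*

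*Proof.* The graph of $Y_\phi$ is compact. Hence $X_\phi$ is compact and $v_2$ is lower semicontinuous on it. Let $x_i\to x$ in $X_\phi$, let $z\in\hat M_2(x,\varepsilon)$, and choose $z_i\in\Gamma(x_i)$ tending to $z$. Both strict inequalities persist, so $z_i\in\hat M_2(x_i,\varepsilon)$ for large $i$. The suprema of $J_b$ and of each $g_{1,j}$ over $\hat M_2(x,\varepsilon)$ are thus lower semicontinuous in $x$. So $(\hat S_\varepsilon)$ minimizes a lower semicontinuous function over a compact set. ∎

We compare all our problems with the relaxed optimistic problem

$$V(\omega)=\inf\{J_b(p):\ (\phi,p)\in\mathcal R,\ g_1(p)\le t\}.\tag{4}$$

By Lemma 2.2.1(i), the infimum is attained when it is finite, and

$$V(\omega)\le v_1.\tag{5}$$

**PROPOSITION 2.3.2.** *There is an open definable set $U\subset\Omega$ such that a generic $\omega$ either belongs to $U$ or satisfies $V(\omega)=+\infty$, and such that the following hold on $U$.*

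(i) *$V$ is finite and $C^2$. Problem (4) has the unique solution $p(\omega)=(x(\omega),y(\omega))=\nabla_bV(\omega)$.*

(ii) *The vector $\nu=-\nabla_tV(\omega)$ is nonnegative, and*

$$\ell(\omega):=\nabla_yJ_b(p(\omega))+\sum_{j=1}^k\nu_j\nabla_yg_{1,j}(p(\omega))\ne0.$$

(iii) *Inequality (2) holds for $a=(\phi,p(\omega))$, $\ell=\ell(\omega)$ and all $\kappa\ge\kappa(\omega)$, where $\kappa(\cdot)$ is positive and continuous.*

*Proof. First step: a multiplier rule.* Discard the boundary of $\{V<+\infty\}$, the parameters with $\phi\notin\mathcal P^*$, and a further closed set of lower dimension. By (O2) and (O3), we may suppose that what remains of $\{V<+\infty\}$ is an open definable set $U_0$ on which $V$ is $C^2$.

Let $\omega\in U_0$ and let $p$ solve (4). For all $b'$ we have $V(\phi,b',t)\le V(\omega)+(b'-b)\cdot p$. Hence $p=\nabla_bV(\omega)$, which proves (i). Since $V$ is nonincreasing in $t$, we have $\nu\ge0$. If $g_{1,j}(p)<t_j$, a small decrease of $t_j$ leaves $V$ unchanged, so $\nu_j=0$.

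The function

$$(\phi',p')\longmapsto J_b(p')-V\big(\phi',b,\ t+g_1(p')-g_1(p)\big)$$

is $C^1$ near $a=(\phi,p)$ and vanishes at $a$. It is nonnegative on $\mathcal R$, because $g_1(p')\le t+g_1(p')-g_1(p)$. Its gradient $\xi=(\xi_\phi,\xi_p)$ at $a$ therefore belongs to

$$T(a)^+=\{\xi:\ \xi\cdot\delta\ge0\text{ for all }\delta\in T(a)\}.$$

Its component $\xi_p=(\xi_x,\xi_y)$ is given by

$$\xi_p=\nabla f_1(p)+b+\sum_j\nu_j\nabla g_{1,j}(p),\qquad\text{so that }\xi_y=\ell(\omega).\tag{6}$$

*Second step: degenerate multipliers form a small set.* Put $N=\dim\mathcal P+n+m$, and let $\mathcal R^*$ be the part of $\mathcal R$ with $\phi\in\mathcal P^*$. For $a\in\mathcal R^*$ define

$$\begin{aligned}
B_1(a)&=\{\xi\in T(a)^+:\ \xi_y=0\},\\
B_2(a)&=\{\xi\in T(a)^+:\ \xi_y\cdot v=0\text{ for some }v\in C(a)\setminus\{0\}\}.
\end{aligned}$$

We claim that the definable set $\mathcal B=\{(a,\xi):a\in\mathcal R^*,\ \xi\in B_1(a)\cup B_2(a)\}$ has dimension at most $N-1$.

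By Proposition 2.2.1 and (O2), $\mathcal R^*$ is a finite union of cells on which $y$ is a $C^2$ function of $(\phi,x)$. Let $S$ be such a cell and let $a\in S$. Since $T_aS\subset T(a)$, the cone $T(a)^+$ lies in the space $(T_aS)^\perp$, of dimension $N-\dim S$.

No vector $(0,0,v)$ with $v\ne0$ is tangent to $S$. So for each $v\ne0$ there is $\zeta\in(T_aS)^\perp$ with $\zeta_y\cdot v<0$. In particular, $B_1(a)$ lies in a proper subspace of $(T_aS)^\perp$. If $\xi\in B_2(a)$, take the corresponding $v$ and $\zeta$. Then $\xi+s\zeta\notin T(a)^+$ for all $s>0$, so $B_2(a)$ has empty interior in $(T_aS)^\perp$.

Both sets thus have dimension at most $N-\dim S-1$. The claim follows from (O3).

*Third step: conclusion.* For $I\subset\{1,\dots,k\}$, map $((\phi,p),\xi,s)\in\mathcal B\times\mathbb R^k$ to the point $(\phi,b,t)\in\Omega$ given by

$$b=\xi_p-\nabla f_1(p)-\sum_{j\in I}s_j\nabla g_{1,j}(p),\qquad 
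t_j=\begin{cases}g_{1,j}(p),&j\in I,\\ s_j,&j\notin I.\end{cases}$$

Let $Z$ be the closure of the union of the images of these finitely many definable maps. Then $\dim Z\le N-1+k<\dim\Omega$.

Let $\omega\in U_0$. If the pair $(a,\xi)$ of the first step belongs to $\mathcal B$, then $\omega\in Z$. To see this, use (6) with $I$ the set of active constraints, $s_j=\nu_j$ for $j\in I$, and $s_j=t_j$ otherwise.

For $\omega\in U_0\setminus Z$ we therefore have $\ell(\omega)\ne0$ and $\ell(\omega)\cdot v>0$ on $C(a)\setminus\{0\}$. Proposition 2.2.2 applies. Let $\kappa(\omega)$ be one plus the infimum of the constants $\kappa>0$ for which (2) holds. This function is definable, hence continuous outside a closed definable set of lower dimension. Removing that set gives $U$. ∎

## 3. CONVERGENCE AT THE RATE $\sqrt\varepsilon$

If $V(\omega)=+\infty$, then (1) and (5) show that $(S)$ and all its regularizations are infeasible. For generic $\omega$, the only other case is $\omega\in U$. We then write $\bar p=(\bar x,\bar y)=p(\omega)$. We also put $\mathbf 1=(1,\dots,1)\in\mathbb R^k$.

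**THEOREM 3.1.** *Assume* (A1)–(A3) *and $d\ge n+1$. For every $\omega\in U$, and hence for generic $\omega$ such that $(S)$ is feasible, we have $v_1=V(\omega)$. There are $C,\varepsilon_0>0$ such that each of the four regularized values satisfies*

$$0\le v_1^\bullet(\varepsilon)-v_1\le C\sqrt\varepsilon\qquad(0<\varepsilon<\varepsilon_0).$$

*For each such $\varepsilon$ there is a strategy $x'$, feasible for all four regularized problems, with*

$$|(x',z)-\bar p|\le C\sqrt\varepsilon\qquad\text{for all }z\in\bar M_2(x',\varepsilon).$$

*The constants $C$ and $\varepsilon_0$ can be chosen locally uniformly in $\omega\in U$.*

*Proof.* Let $W\subset U$ be a closed ball, and let $\omega=(\phi,b,t)$ range over the concentric ball of half the radius. Put

$$\kappa=\max_W\kappa(\cdot),\qquad \Lambda=\kappa(1+\kappa^2/4),\qquad\beta=\sqrt\varepsilon.$$

Let $L$ be a common Lipschitz constant on $X\times Y$ for the $g_{1,j}$ and for the $J_b$ with parameters in $W$. For $\omega'\in W$ define

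$$q_{\omega'}(z)=\ell(\omega')\cdot(z-y(\omega'))+\kappa|z-y(\omega')|^2.$$

This element of $\mathcal P$ depends continuously on $\omega'$. For small $\beta$, uniformly in $\omega$, the continuous map

$$\omega'\longmapsto(\phi-\beta q_{\omega'},\ b,\ t-L\Lambda\beta\mathbf 1)$$

sends $W$ into itself. By Brouwer's theorem it has a fixed point $\omega'=(\phi',b,t')$, and $|\omega'-\omega|=O(\beta)$.

Write $(x',y')=p(\omega')$ and $a'=(\phi',x',y')$. Then $\phi=\phi'+\beta q_{\omega'}$ and $q_{\omega'}(y')=0$. By Lemma 2.2.1(iii), $x'\in X_\phi$. Let $z$ belong to the set $\bar M_2(x',\varepsilon)$ associated with $\phi$. The same lemma, followed by (2) at $\omega'$, gives

$$\begin{aligned}
\beta^2&\ge\Delta_{a'}(z)+\beta q_{\omega'}(z)\\
&\ge\Delta_{a'}(z)-\beta\kappa\sqrt{\Delta_{a'}(z)}+\frac\beta\kappa|z-y'|\\
&\ge-\frac{\beta^2\kappa^2}{4}+\frac\beta\kappa|z-y'|.
\end{aligned}$$

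Thus $|z-y'|\le\Lambda\beta$. It follows that

$$g_1(x',z)\le t'+L\Lambda\beta\mathbf 1=t,\qquad J_b(x',z)\le V(\omega')+L\Lambda\beta.$$

So $x'$ is feasible for $(\bar S_\varepsilon)$, and hence for the other problems. Since $V$ and $p(\cdot)$ are Lipschitz on $W$, we obtain

$$\bar v_1(\varepsilon)\le V(\omega)+C\beta,\qquad |(x',z)-\bar p|\le C\beta.$$

Together with (1) and (5), letting $\varepsilon\to0$ gives $v_1=V(\omega)$. The stated bounds follow. ∎

*Remark 3.1.* The theorem does not come from a growth condition valid for all $x$, since no small perturbation need produce one. Take $X=[-1,1]^{2r-1}$, $\Gamma\equiv Y=[-1,1]$, $g_2\equiv-\infty$ and

$$f_2(x,y)=x_1y+\dots+x_{2r-1}y^{2r-1}+y^{2r}.$$

For every small $\phi$, some $x$ cancels the terms of $\phi$ of degrees $1$ to $2r-1$. At that $x$, the diameter of $M_2(x,\varepsilon)$ has order $\varepsilon^{1/(2r)}$.

**COROLLARY 3.1.** *Fix semialgebraic $X,Y,\Gamma$ satisfying* (A1), *and let $d\ge n+1$. Consider the unperturbed problems whose data $(f_1,g_1,f_2,g_2)$ are polynomials in $(x,y)$ of degree at most $d$. Outside a proper algebraic subset of the coefficient space, either $(S)$ is infeasible or $v_1^\bullet(\varepsilon)=v_1+O(\sqrt\varepsilon)$.*

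*Proof.* The exceptional data form a semialgebraic set. The perturbations $(b\cdot p,-t,\phi,\phi)$ form a linear subspace of the coefficient space. By Theorem 3.1, each translate of this subspace meets the exceptional set in a relatively null set. By Fubini's theorem the exceptional set is null. Being semialgebraic, it lies in the zero set of a nonzero polynomial. ∎

The next result identifies the limit points considered in [1, Proposition 2.3.3].

**PROPOSITION 3.1.** *Let $\omega\in U$, $\varepsilon_i\to0^+$, $x_i\in X_\phi$ and $z_i\in\bar M_2(x_i,\varepsilon_i)$. If $g_1(x_i,z_i)\le t$ and $\limsup J_b(x_i,z_i)\le v_1$, then $(x_i,z_i)\to\bar p$. Moreover, $(S)$ has a solution if and only if $M_2(\bar x)=\{\bar y\}$, and the solution is then $\bar x$.*

*Proof.* Pass to a subsequence with $(x_i,z_i)\to(x,y)$. Then $y\in Y_\phi(x)$, $g_1(x,y)\le t$ and $J_b(x,y)\le V(\omega)$.

Let $z\in\Gamma(x)$ satisfy $G_\phi(x,z)<0$. It is a limit of points $z_i'\in\Gamma(x_i)$, which lie in $Y_\phi(x_i)$ for large $i$. Then $F_\phi(x_i,z_i)\le F_\phi(x_i,z_i')+\varepsilon_i$, and so $F_\phi(x,y)\le F_\phi(x,z)$. Hence $(\phi,x,y)\in\mathcal R$. Thus $(x,y)$ solves (4) and equals $\bar p$. By compactness, the whole sequence converges.

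If $x$ solves $(S)$, then $(x,y)$ solves (4) for every $y\in M_2(x)$. This forces $x=\bar x$ and $M_2(\bar x)=\{\bar y\}$. The converse follows from $g_1(\bar p)\le t$ and $J_b(\bar p)=v_1$. ∎

**THEOREM 3.2.** *Assume* (A1)–(A3) *and $d\ge n+1$. For generic $\omega$ such that $(S)$ is feasible, there are $C',\varepsilon_1>0$ with the following property. For $0<\varepsilon<\varepsilon_1$, the problem $(\hat S_\varepsilon)$ has a solution, and every solution $x_\varepsilon$ of any of the four regularized problems satisfies*

$$|x_\varepsilon-\bar x|\le C'\sqrt\varepsilon.$$

*Proof.* Existence follows from Theorem 3.1 and Proposition 2.3.1.

Fix one regularization and write its value as $v(\omega,\varepsilon)$. Put $r=(v-V)/\sqrt\varepsilon$. By Theorem 3.1, $U$ is covered by countably many bounded open boxes $W$, on each of which $0\le r\le C$ for all $\varepsilon$ below a common bound.

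As a function of $b^x$, $v$ is an infimum of affine functions, indexed by the feasible $x$ and with slope $x$. It is therefore concave and continuous in $b^x$. If $\partial_i^\pm$ denote the one-sided derivatives in $b_i^x$, every solution satisfies $\partial_i^+v\le x_{\varepsilon,i}\le\partial_i^-v$. Since $\partial_iV=\bar x_i$, we get

$$\sqrt\varepsilon\,\partial_i^+r(\omega,\varepsilon)\le x_{\varepsilon,i}-\bar x_i\le\sqrt\varepsilon\,\partial_i^-r(\omega,\varepsilon).\tag{7}$$

Consider a segment of $W$ parallel to the $b_i^x$-axis. By (O4), $r(\cdot,\varepsilon)$ has at most $N_0$ monotone $C^1$ pieces on it, with $N_0$ independent of the segment and of $\varepsilon$. The integral of $|\partial_i^\pm r|$ along the segment is thus at most $N_0C$. By Fubini's theorem, $\int_W|\partial_i^\pm r(\omega,\varepsilon)|\,d\omega$ stays bounded as $\varepsilon\to0$.

By (O4), $\lim_{\varepsilon\to0}|\partial_i^\pm r(\omega,\varepsilon)|$ exists in $[0,+\infty]$. By Fatou's lemma it is finite for almost every $\omega\in W$. The set of $\omega\in U$ where one of these finitely many limits is infinite is definable and null, hence of lower dimension. Outside it, (7) gives the result. ∎

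## 4. SHARPNESS OF THE RATE AND OF THE ASSUMPTIONS

For $\omega\in U$, consider the following condition at the limit point.

**(A4)** $G_\phi(\bar p)<0$, and a fixed ball centered at $\bar y$ lies in $\Gamma(x)$ for all $x\in X$ near $\bar x$. Near $\bar p$, the function $f_2$ is twice differentiable in $y$, and $\nabla_{yy}^2f_2$ is continuous in $(x,y)$.

This condition requires neither a nonsingular Hessian nor a unique reply to $\bar x$.

**THEOREM 4.1.** *Assume* (A1)–(A3) *and $d\ge n+1$, and let $\omega\in U$ satisfy* (A4). *Then $H=\nabla_{yy}^2F_\phi(\bar p)$ is positive definite. With $\|w\|=(2w^TH^{-1}w)^{1/2}$ and $\nu=-\nabla_tV(\omega)$, each regularized value satisfies*

$$v_1^\bullet(\varepsilon)=v_1+c\sqrt\varepsilon+o(\sqrt\varepsilon),\qquad 
c=\|\nabla_yJ_b(\bar p)\|+\sum_{j=1}^k\nu_j\|\nabla_yg_{1,j}(\bar p)\|>0.$$

*Proof.* Put $a=(\phi,\bar p)$. Near $\bar y$ we have $G_\phi(\bar x,\cdot)<0\le\Delta_a$, so $\Delta_a=F_\phi(\bar x,\cdot)-F_\phi(\bar p)$ there. Thus $\bar y$ is an unconstrained local minimizer, and $H$ is positive semidefinite.

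If $Hv=0$ with $|v|=1$, then $\Delta_a(\bar y\pm sv)=o(s^2)$. Dividing (2) by $s$ and letting $s\to0^+$ gives $\pm\ell(\omega)\cdot v\ge1/\kappa$ for both signs, which is impossible. So $H$ is positive definite. The triangle inequality and Proposition 2.3.2(ii) give $c\ge\|\ell(\omega)\|>0$.

Let $E=\{u:u^THu\le2\}$, so that $\max_{u\in E}w\cdot u=\|w\|$. Put

$$\gamma_0=\|\nabla_yJ_b(\bar p)\|,\qquad \gamma=\big(\|\nabla_yg_{1,j}(\bar p)\|\big)_{1\le j\le k}.$$

Then $c=\gamma_0+\nu\cdot\gamma$.

*Lower bound.* Let $x_\varepsilon$ be feasible and ε-optimal for $(\tilde S_\varepsilon)$. Take $y_\varepsilon\in M_2(x_\varepsilon)$ and put $p_\varepsilon=(x_\varepsilon,y_\varepsilon)$. By Theorem 3.1 and Proposition 3.1, $p_\varepsilon\to\bar p$. Hence $\nabla_yF_\phi(p_\varepsilon)=0$ for small $\varepsilon$.

Fix $0<\lambda<1$. By Taylor's formula, $y_\varepsilon+\lambda\sqrt\varepsilon E\subset\tilde M_2(x_\varepsilon,\varepsilon)$ for small $\varepsilon$. Maximizing $J_b$ and each $g_{1,j}$ over this ellipsoid, we obtain

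$$g_1(p_\varepsilon)\le t-\lambda\gamma\sqrt\varepsilon+o(\sqrt\varepsilon),\qquad 
\tilde v_1(\varepsilon)\ge J_b(p_\varepsilon)+\lambda\gamma_0\sqrt\varepsilon+o(\sqrt\varepsilon).$$

Since $(\phi,p_\varepsilon)\in\mathcal R$, the first inequality gives

$$J_b(p_\varepsilon)\ge V\big(\phi,b,\ t-\lambda\gamma\sqrt\varepsilon+o(\sqrt\varepsilon)\big)=v_1+\lambda\,\nu\cdot\gamma\sqrt\varepsilon+o(\sqrt\varepsilon).$$

Letting $\lambda\to1$, we get $\liminf(\tilde v_1(\varepsilon)-v_1)/\sqrt\varepsilon\ge c$.

*Upper bound.* Fix $\lambda>1$ and put $\gamma^\lambda=\lambda\gamma+(\lambda-1)\mathbf 1$. As in Theorem 3.1, Brouwer's theorem gives, for small $\varepsilon$, a point $\omega'\in U$ tending to $\omega$ such that

$$\omega'=\big(\phi-\varepsilon^{3/4}|\cdot-\,y(\omega')|^2,\ b,\ t-\gamma^\lambda\sqrt\varepsilon\big).$$

Write $p'=(x',y')=p(\omega')$, so that $p'\to\bar p$. By Lemma 2.2.1(iii),

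$$\Delta_{(\phi,p')}(z)\ge\varepsilon^{3/4}|z-y'|^2\qquad\text{on }\Gamma(x').$$

By (A4), $y'$ is then an unconstrained local minimizer of $F_\phi(x',\cdot)$, so $\nabla_yF_\phi(p')=0$.

For $z\in\bar M_2(x',\varepsilon)$, the same lemma gives $|z-y'|\le\varepsilon^{1/8}$ and $F_\phi(x',z)-F_\phi(p')\le\varepsilon$. Taylor's formula now gives $z-y'\in\lambda\sqrt\varepsilon E$ for small $\varepsilon$. Uniformly in such $z$,

$$\begin{aligned}
g_1(x',z)&\le t-\gamma^\lambda\sqrt\varepsilon+\lambda\gamma\sqrt\varepsilon+o(\sqrt\varepsilon)\le t,\\
J_b(x',z)&\le V(\omega')+\lambda\gamma_0\sqrt\varepsilon+o(\sqrt\varepsilon)
=v_1+(\nu\cdot\gamma^\lambda+\lambda\gamma_0)\sqrt\varepsilon+o(\sqrt\varepsilon).
\end{aligned}$$

Letting $\lambda\to1$ gives $\limsup(\bar v_1(\varepsilon)-v_1)/\sqrt\varepsilon\le c$. We conclude by (1). ∎

*Remark 4.1.* If $\Gamma\equiv Y=[-1,1]^m$, $f_2=|y|^2$ and $g_2\equiv-\infty$, then (A4) holds for all $\omega\in U$ with $\phi$ small. The problem is feasible for large $t$. So the exponent in Theorem 3.1 cannot be improved in any dimension.

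In the next two examples, $m=k=1$, $\Gamma\equiv Y=[-1,1]$ and $g_2\equiv-\infty$.

**EXAMPLE 4.1** (degree $n$ is not enough). Let $n\ge2$ and $X=[-1,1]^n$. Put $P_x(y)=\sum_{i=1}^nx_iy^i$, and write $\langle Q\rangle=\frac12\int_{-1}^1Q$. Take

$$f_2(x,y)=P_x(y),\qquad f_1(x,y)=\langle P_x\rangle-P_x(y)-y,\qquad g_1(x,y)=y.$$

*For every sufficiently small $\omega$ with $\deg\phi\le n$, the error $v_1^\bullet(\varepsilon)-v_1$ has exact order $\varepsilon^{1/3}$.*

To prove this, put $Q=P_x+\phi$ and let $\alpha\in\mathbb R^n$ be the vector of its nonconstant coefficients. Then

$$J_b(x,z)=\langle Q\rangle-Q(z)+b^x\cdot\alpha+\psi(z),$$

where $\psi(z)=\phi(z)+(b^y-1)z+\text{const}$ does not depend on $x$.

The number $A=\langle Q\rangle-\min_YQ$ is a continuous, positively homogeneous function of $\alpha$, and it is positive for $\alpha\ne0$. It is therefore comparable to $|\alpha|$, and $|Q''|\le C_0A$ on $Y$ for some constant $C_0$. For small $\omega$ we have

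$$|b^x\cdot\alpha|\le A/2,\qquad -\tfrac32\le\psi'\le-\tfrac12,\qquad |t|\le\tfrac14,$$

and every sufficiently small $\alpha$ is available to the leader.

If $x$ is feasible for $(S)$ and $y\in M_2(x)$, then $y\le t$ and

$$J_b(x,y)\ge A/2+\psi(y)\ge\psi(t).$$

Put $s=\varepsilon^{1/3}$. The choice $Q(z)=s(z-t+s)^2+\text{const}$ gives $\bar M_2(x,\varepsilon)=[t-2s,t]$, and so $\bar v_1(\varepsilon)\le\psi(t)+O(s)$. This proves that $v_1=\psi(t)$, and gives the upper bound.

For the lower bound, let $s\le1/4$, let $x$ be feasible for $(\tilde S_\varepsilon)$, and take $y\in M_2(x)$. There are three cases.

* If $y\le t-1/2$, then $J_b(x,y)\ge v_1+1/4$.
* If $C_0A\ge s$, then $J_b(x,y)\ge v_1+s/(2C_0)$.
* Otherwise $y$ is interior and $Q'(y)=0$. The point $z=y-s\in Y$ satisfies $Q(z)-Q(y)\le s^3/2<\varepsilon$. So $z\in\tilde M_2(x,\varepsilon)$, and $J_b(x,z)\ge\psi(z)-\varepsilon\ge v_1+s/2-\varepsilon$.

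This proves the claim. The example also shows that the exceptional set in Theorem 3.1 cannot be omitted.

**EXAMPLE 4.2** (a Lipschitz leader is not enough). Let $X=[-1,1]^2$, let $d\ge3$ be arbitrary, and take

$$f_2(x,y)=x_1y+x_2y^2+|y|^3,\qquad f_1(x,y)=x_2+10|y|,\qquad g_1\equiv-1.$$

*For every sufficiently small $\omega$ and all small $\varepsilon$, we have $v_1^\bullet(\varepsilon)-v_1\ge\frac14(\varepsilon/10)^{1/3}$.*

Up to a constant, $F_\phi(x,y)=\alpha_1y+\alpha_2y^2+\rho(y)$. Here $\alpha$ is a small translate of $x$, $\rho(0)=\rho'(0)=0$, and $5|y|\le\rho''(y)\le7|y|$. For a constant $J_0$,

$$J_b(x,y)=J_0+\alpha_2+10|y|+b^x\cdot\alpha+b^yy.$$

At an interior point $y\in M_2(x)$, the optimality conditions give $|\alpha_1|\le2|\alpha_2|+\frac72|y|$ and $2\alpha_2\ge-7|y|$. The latter implies $\alpha_2\ge|\alpha_2|-7|y|$. For small $\omega$ it follows that

$$J_b(x,y)\ge J_0+\tfrac12(|\alpha_2|+|y|).\tag{8}$$

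Inequality (8) also holds when $|y|=1$, because $|\alpha_1|,|\alpha_2|\le2$. For $\alpha=0$ the unique reply is $y=0$, so $v_1=J_0$.

Put $s=(\varepsilon/10)^{1/3}$. Suppose that, for some $x$, we have $J_b(x,\cdot)<v_1+s/4$ on $\tilde M_2(x,\varepsilon)$, and take $y\in M_2(x)$. By (8), $|\alpha_2|+|y|<s/2$. The second derivative of $F_\phi(x,\cdot)$ is then at most $8s$ on $[y,s]$, so

$$F_\phi(x,s)-F_\phi(x,y)\le9s^3<\varepsilon.$$

Thus $s\in\tilde M_2(x,\varepsilon)$. But $J_b(x,s)\ge J_b(x,y)+4s\ge v_1+4s$, a contradiction.

## REFERENCES

1. A. Aboussoror and P. Loridan, Existence and approximation results involving regularized constrained Stackelberg problems, *J. Math. Anal. Appl.* **188** (1994), 101–117.
2. M. Bergounioux and M. Haddou, A regularization method for ill-posed bilevel optimization problems, *RAIRO Oper. Res.* **40** (2006), 19–35.
3. J. Bolte, T. Lê, E. Pauwels, and S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.
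4. Q. Cao, B. Zeng, S. Zeng, and J. Zhang, Single-loop gradient algorithms for pessimistic bilevel optimization problems, arXiv:2609.11183.
5. L. van den Dries, "Tame Topology and O-minimal Structures," Cambridge Univ. Press, Cambridge, 1998.
6. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.
7. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* **26** (2016), 513–534.
8. P. Dütting, T. Roughgarden, and I. Talgam-Cohen, The complexity of contracts, *SIAM J. Comput.* **50** (2021), 211–254.
9. J. Gan, M. Han, J. Wu, and H. Xu, Robust Stackelberg equilibria, arXiv:2304.14990.
10. H. Günzel, H. Th. Jongen, and O. Stein, On the closure of the feasible set in generalized semi-infinite programming, *Cent. Eur. J. Oper. Res.* **15** (2007), 271–280.
11. H. Th. Jongen and V. Shikhman, Bilevel optimization: On the structure of the feasible set, *Math. Program.* **136** (2012), 65–89.
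12. R. Ke, W. Yao, J. J. Ye, and J. Zhang, Generic property of the partial calmness condition for bilevel programming problems, *SIAM J. Optim.* **32** (2022), 604–634.
13. T. Lin and Y. Chen, Generalized principal-agent problem with a learning agent, arXiv:2402.09721.
14. M. B. Lignola and J. Morgan, Inner regularizations and viscosity solutions for pessimistic bilevel optimization problems, *J. Optim. Theory Appl.* **173** (2017), 183–202.
15. P. Loridan and J. Morgan, New results on approximate solutions in two-level optimization, *Optimization* **20** (1989), 819–836.
16. P. Loridan and J. Morgan, Weak via strong Stackelberg problem: New results, *J. Global Optim.* **8** (1996), 263–287.
17. D. A. Molodtsov, The solution of a class of non-antagonistic games, *USSR Comput. Math. Math. Phys.* **16** (1976), 67–72.
18. B. von Stengel and S. Zamir, Leadership games with convex strategy sets, *Games Econom. Behav.* **69** (2010), 446–457.
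19. W. Wiesemann, A. Tsoukalas, P.-M. Kleniati, and B. Rustem, Pessimistic bilevel optimization, *SIAM J. Optim.* **23** (2013), 353–380.
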